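# Stationary limits of adaptive discretization for continuous set covering

Claude

*Autonomous unpublished manuscript*

### With a sharp threshold for the growth of the smoothing parameter

**Abstract** Continuous set covering problems can be solved by combining adaptive discretization with double entropic smoothing. The convergence results for this method require global solutions of the subproblems, or local solutions with a common radius of attraction. We ask how fast the smoothing may be tightened when neither is available. We assume continuously differentiable data, a compact convex parameter set and a compact convex set $Y\subset\mathbb R^m$ to be covered. If new points come from the unsmoothed lower level problem, as in the published method, then every smoothing schedule fails on some instance: warm-started local minimizers leave the optimum and converge to a non-stationary covering. If they come from the smoothed lower level problem, there is an exact threshold. A stationary accumulation point, in the Fritz John sense, is guaranteed for all instances and all choices of local solutions if and only if the parameter $s_k$ that smooths the minimum satisfies $\liminf_k|s_k|k^{-1/m}=0$. The second smoothing parameter has no influence. The positive results rest on a relative entropy bound for the limits of the subproblems.

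**Keywords** Semi-infinite programming · Continuous set covering · Entropic smoothing · Adaptive discretization · Stationary points

## 1 Introduction

In a continuous set covering problem, a compact set $Y\subset\mathbb R^m$ is to be covered at minimal cost by $N$ objects

$$P_i(x)=\{y\mid g_{ij}(x,y)\le0,\ j=1,\dots,p_i\},\qquad x\in X\subset\mathbb R^n .$$

Krieg et al. (2022) introduced this problem class and wrote it as the semi-infinite program

$$\mathrm{SIP}_{\mathrm{CSCP}}:\quad\min_{x\in X}f(x)\quad\text{s.t.}\quad g(x,y):=\min_{i}\max_{j}g_{ij}(x,y)\le0\quad\forall y\in Y. \tag{1}$$

Their algorithm adds points of $Y$ one at a time, following Blankenship and Falk (1976). Simultaneously, it smooths the minimum and the maximum with parameters $s_k\to-\infty$ and $t_k\to\infty$, following Tsoukalas et al. (2009). Their convergence theorems allow arbitrary growth of these parameters, but require global solutions or local minimizers with a common radius of attraction. Their computations use a local solver, which certifies neither, and multiply the parameters by $1.05$ in each iteration. This raises the question of which schedules, if any, lead a local solver to a stationary covering.

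Under regularity assumptions, adaptive discretization without smoothing is known to preserve stationarity. Seidel and Küfer (2020) show this for an accelerated method with smooth constraints. Bigi and Tomassini (2026) treat nonsmooth constraints that are Clarke regular in $x$, a property which the minimum in (1) generally lacks. The closest earlier work on smoothing is that of Polak and Royset (2003). They approach semi-infinite min-max-min problems by refining a smoothing and a discretization together, and the idea of coupling the two precisions belongs to that line of work. To our knowledge, no necessary and sufficient condition on the schedule is known when points are added adaptively.

This article gives such a condition for $C^1$ data and compact convex $X$ and $Y$. A schedule is called *safe* if, on every instance, every sequence of Fritz John points generated by the algorithm has a stationary accumulation point.

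1. If new points maximize $g$, as in Krieg et al. (2022), no schedule is safe. The failure occurs with two intervals, a linear cost and a convex feasible set (Theorem 3).
2. If new points maximize the smoothed constraint function, a schedule is safe if and only if $\liminf_k|s_k|k^{-1/m}=0$ (Theorems 2 and 4).
3. The product of $|s_k|$ and the violation of the smoothed constraint bounds, in relative entropy, how far the multipliers of a limit can be from the correct ones (Theorem 1). This yields a feedback rule for the parameters (Corollary 1).

All counterexamples use strict local minimizers. They also respect warm starts in a sense made precise in Sect. 4, except in the case $m=1$ of the second statement. The phenomenon resembles the freezing of simulated annealing under fast cooling (Hajek 1988) and pinning in oscillating energies (Braides 2014). Our counting argument is the usual packing argument for cutting set methods, see Mutapcic and Boyd (2009) and Turan et al. (2023).

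Section 2 defines stationarity and introduces a model problem. Section 3 contains the algorithm and the positive results, Sect. 4 the counterexamples, and Sect. 5 a conclusion. One technical proof is deferred to Appendix A.

## 2 Stationary points of $\mathrm{SIP}_{\mathrm{CSCP}}$

The following is assumed throughout.

**Assumption 1** The sets $X$ and $Y$ are nonempty, compact and convex. The functions $f$ and $g_{ij}$ are continuously differentiable.

We write $N_X$ and $N_Y$ for the normal cones, $D$ for the diameter of $Y$, and $L>0$ for a bound on all $\|\nabla_yg_{ij}\|$ over $X\times Y$.

### 2.1 Approximating problems

A *schedule* is a sequence $(s_k,t_k)$ with $0>s_k\searrow-\infty$ and $0<t_k\nearrow\infty$, where monotonicity need not be strict. We put $\sigma_k:=|s_k|$. The double entropic smoothing is

$$g^{s,t}:=\frac1s\ln\Big(\frac1N\sum_{i}\exp(s\,g_i^t)\Big),\qquad g_i^t:=\frac1t\ln\sum_{j}\exp(t\,g_{ij}).$$

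By Lemma 2 of Krieg et al. (2022),

$$0\le g^{s_k,t_k}-g\le\varepsilon_k:=\frac{\ln N}{\sigma_k}+\frac{\ln\max_ip_i}{t_k}.$$

Let $G_k$ denote either $g^{s_k,t_k}$ for all $k$, or the shifted smoothing $g^{s_k,t_k}-\varepsilon_k$ for all $k$. Every result below holds for both choices. We have $|G_k-g|\le\varepsilon_k$ and

$$\nabla G_k=\sum_{i,j}\alpha_i\nu_{ij}\nabla g_{ij},\qquad \alpha_i=\frac{\exp(s_kg_i^{t_k})}{\sum_{l}\exp(s_kg_l^{t_k})},\qquad \nu_{ij}=\frac{\exp(t_kg_{ij})}{\sum_{l}\exp(t_kg_{il})}. \tag{2}$$

In particular, $G_k(x,\cdot)$ is $L$-Lipschitz on $Y$. A finite nonempty set $\dot Y_k\subset Y$ defines the problem

$$\mathrm{SIP}_k:\quad\min_{x\in X}f(x)\quad\text{s.t.}\quad G_k(x,y)\le0\quad\forall y\in\dot Y_k .$$

A feasible $x$ is a *Fritz John point* of $\mathrm{SIP}_k$ if

$$0\in\operatorname{conv}\big(\{\nabla f(x)\}\cup\{\nabla_xG_k(x,y)\mid y\in\dot Y_k,\ G_k(x,y)=0\}\big)+N_X(x).$$

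This includes all local minimizers and all KKT points.

### 2.2 Balanced weights

Let $x$ be feasible for (1) and let $y\in Y$ be active, i.e. $g(x,y)=0$. A *weight* at $y$ is a probability vector supported on the pairs $(i,j)$ with $g_{ij}(x,y)=\max_lg_{il}(x,y)=0$. A weight $\mu$ is *balanced* if

$$\sum_{i,j}\mu_{ij}\nabla_yg_{ij}(x,y)\in N_Y(y).$$

Thus the balanced weights are the multipliers of the lower level problem $\max_{y\in Y}g(x,y)$. For $\kappa\ge0$, a weight $\pi$ is *$\kappa$-balanced* if some balanced $\mu$ satisfies

$$\mathrm{KL}(\mu\|\pi):=\sum_{i,j}\mu_{ij}\ln\frac{\mu_{ij}}{\pi_{ij}}\le\kappa .$$

**Definition 1** Let $V_\kappa(x)$ be the set of vectors $\sum\pi_{ij}\nabla_xg_{ij}(x,y)$ with $y$ active and $\pi$ a $\kappa$-balanced weight at $y$. A feasible point $x$ is *$\kappa$-stationary* if

$$0\in\operatorname{conv}\big(\{\nabla f(x)\}\cup V_\kappa(x)\big)+N_X(x).$$

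It is *stationary* if it is $0$-stationary.

**Remark 1** Stationarity is a Fritz John condition of the kind known from generalized semi-infinite optimization (Jongen et al. 1998). It holds at every local minimizer of (1). Indeed, at a feasible point with active indices, the Clarke gradient of $\max_Yg(\cdot,y)$ is contained in $\operatorname{conv}V_0(x)$ by Rockafellar and Wets (2009, Theorem 10.13), and the multiplier rule of Clarke (1983, Theorem 6.1.1) applies. The coefficient of $\nabla f$ is positive if some $d\in X-x$ satisfies $\nabla_xg_{ij}(x,y)^Td<0$ for all active indices and pairs.

### 2.3 A model problem: balls with fixed centres

Let $N=m+1$, let $c_1,\dots,c_N\in\mathbb R^m$ be affinely independent, and let $Y\subset\operatorname{conv}\{c_1,\dots,c_N\}$. Let $X$ be a box and $w$ a positive probability vector. We consider $p_i=1$ and

$$g_i(x,y)=q_i(y)-x_i,\qquad q_i(y):=\|y-c_i\|^2,\qquad f(x)=\sum_iw_ix_i .$$

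So $x_i$ is the squared radius of a ball around $c_i$. With $\mathbf 1=(1,\dots,1)^T$, every $x\in\mathbb R^N$ has a unique representation

$$x=q(z)-h\mathbf 1,\qquad z\in\mathbb R^m,\ h\in\mathbb R,$$

and $(z,h)$ are smooth coordinates. In them, $f=F(z)-h$, where $F(z)=\|z-\bar c\|^2+\text{const}$ and $\bar c=\sum w_ic_i$.

*The original problem.* The barycentric coordinates $\mu(y)$ of $y\in Y$ satisfy

$$\sum_i\mu_i(y)\big(q_i(y)-q_i(z)\big)=-\|y-z\|^2. \tag{3}$$

Hence, if $z\in Y$, then $z$ is the unique maximizer of $g(x,\cdot)$ on $Y$, with value $h$. In particular, $q(z)$ is a covering whose only active index is $z$.

Suppose that $z\in\operatorname{int}Y$ and $q(z)\in\operatorname{int}X$. The only balanced weight is $\mu(z)$. Since $\nabla f=w$ and $V_\kappa=\{-\pi\mid\mathrm{KL}(\mu(z)\|\pi)\le\kappa\}$ is convex,

$$q(z)\text{ is }\kappa\text{-stationary}\iff\mathrm{KL}(\mu(z)\|w)\le\kappa. \tag{4}$$

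Thus $q(z)$ is stationary only for $z=\bar c$. Otherwise, moving $z$ towards $\bar c$ keeps $Y$ covered and lowers the cost at a linear rate.

*The approximating problems.* With $\theta=N$ for the double and $\theta=1$ for the shifted smoothing,

$$G_k(x,y)=-\frac1{\sigma_k}\ln\Big(\frac1\theta\sum_i\exp\big(\sigma_k(x_i-q_i(y))\big)\Big). \tag{5}$$

In the variables $\exp(\sigma_kx_i)$, problem $\mathrm{SIP}_k$ minimizes a strictly concave function over a polytope. Its local minimizers are therefore vertices, so they are finite in number and strict.

A point $x$ satisfies the discretized constraints if and only if $f(x)\ge\Phi_k(z)$, where

$$\Phi_k(z):=\max_{y\in\dot Y_k}B_y(z),\qquad B_y(z):=F(z)+G_k(q(z),y).$$

Each $B_y$ is concave, because the terms $\|z\|^2$ cancel and a negative log-sum-exp of affine functions remains. Finally, dilating the instance by a factor $\sqrt\Lambda$ has the same effect as replacing $\sigma_k$ by $\Lambda\sigma_k$.

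## 3 Adaptive discretization and smoothing with a local solver

We consider two rules for choosing the new point. Rule U is that of Krieg et al. (2022).

**Algorithm 1**

> **input:** starting point $x^{-1}$, finite nonempty $\dot Y_0\subset Y$, a schedule
>
> **for** $k=0,1,\dots$
>
> 1. Starting from $x^{k-1}$, compute a Fritz John point $x^k$ of $\mathrm{SIP}_k$.
> 2. Compute a global maximizer $y^k\in Y$ of $g(x^k,\cdot)$ (**rule U**) or of $G_k(x^k,\cdot)$ (**rule S**).
> 3. If the maximum is positive, set $\dot Y_{k+1}:=\dot Y_k\cup\{y^k\}$. Otherwise set $\dot Y_{k+1}:=\dot Y_k$.

A *run* is an infinite sequence generated in this way. Nothing is assumed about which Fritz John point the solver returns. The violation of the smoothed constraint is

$$\delta_k:=\max_{y\in Y}\max\{G_k(x^k,y),0\}.$$

### 3.1 Limits of Fritz John points

The first result does not depend on how the discretizations are chosen.

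**Theorem 1** *Consider any schedule and any finite sets $\dot Y_k$, and let $x^k$ be Fritz John points of $\mathrm{SIP}_k$. If $x^k\to x^*$ and $\sigma_k\delta_k\to\kappa<\infty$ along a subsequence, then $x^*$ is $\kappa$-stationary.*

*Proof* All limits are taken along the subsequence. Since $g(x^k,\cdot)\le\delta_k+\varepsilon_k\to0$ on $Y$, the point $x^*$ is feasible.

1. *Limits of the multipliers.* By Carathéodory's theorem, each Fritz John condition involves at most $n+1$ active indices. Passing to a further subsequence, we may assume that these indices, their coefficients and the vectors $\alpha,\nu$ in (2) converge.

   Consider one of the indices whose coefficient has a positive limit, say $\eta^k\to y$ with $G_k(x^k,\eta^k)=0$. Denote its vectors by $\alpha^k\to\alpha$ and $\nu^k\to\nu$. Then $g(x^*,y)=0$. As $\sigma_k,t_k\to\infty$, the vector $\pi_{ij}:=\alpha_i\nu_{ij}$ is a weight at $y$. Since $N_X$ has a closed graph, it suffices to show that $\pi$ is $\kappa$-balanced.

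2. *Testing at distance $1/\sigma_k$.* Put $a_i:=\sum_j\nu_{ij}\nabla_yg_{ij}(x^*,y)$. Let $\xi=\tau(y'-y)$ with $\tau\ge0$ and $y'\in Y$. For large $k$, the point $\tilde\eta^k:=\eta^k+\tau(y'-\eta^k)/\sigma_k$ lies in $Y$. Convexity of the log-sum-exp function gives

$$\Delta_i^k:=g_i^{t_k}(x^k,\tilde\eta^k)-g_i^{t_k}(x^k,\eta^k)\ge\sum_j\nu^k_{ij}\big(g_{ij}(x^k,\tilde\eta^k)-g_{ij}(x^k,\eta^k)\big)=\frac{a_i^T\xi+o(1)}{\sigma_k}.$$

   Moreover,

$$\sigma_k\delta_k\ge\sigma_k\big(G_k(x^k,\tilde\eta^k)-G_k(x^k,\eta^k)\big)=-\ln\sum_i\alpha_i^k\exp(-\sigma_k\Delta_i^k).$$

   In the limit, the Gibbs variational formula yields

$$\kappa\ge-\ln\sum_i\alpha_i\exp(-a_i^T\xi)=\min_\beta\Big\{\mathrm{KL}(\beta\|\alpha)+\sum_i\beta_ia_i^T\xi\Big\}, \tag{6}$$

   where $\beta$ ranges over the probability vectors supported in the support of $\alpha$.

3. *Exchanging minimum and supremum.* The expression in braces is continuous and convex in $\beta$ on a compact convex set. It is affine in $\xi$ on the convex cone $\mathbb R_+(Y-y)$. By the minimax theorem (Sion 1958), a single $\beta$ makes it at most $\kappa$ for all $\xi$ in this cone.

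   Taking $\xi=0$ gives $\mathrm{KL}(\beta\|\alpha)\le\kappa$, and scaling $\xi$ gives $\sum\beta_ia_i\in N_Y(y)$. Hence $\mu_{ij}:=\beta_i\nu_{ij}$ is balanced, and $\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\beta\|\alpha)\le\kappa$. □

The parameter $t_k$ drops out because the inner smoothing is convex, so it can only help in step 2.

**Remark 2** The bound is exact in the model problem. Take $z$ as in (4), $\dot Y_k=\{z\}$ and $x_i^k=q_i(z)+\sigma_k^{-1}\ln(\theta w_i)$. For large $k$ these are KKT points, and they converge to $q(z)$. By (3), (5) and the Gibbs formula,

$$\sigma_kG_k(x^k,y)\le\mathrm{KL}(\mu(y)\|w)-\sigma_k\|y-z\|^2 .$$

Hence $\limsup\sigma_k\delta_k\le\mathrm{KL}(\mu(z)\|w)$. Together with (4), this shows that $q(z)$ is a limit of Fritz John points with $\limsup\sigma_k\delta_k\le\kappa$ if and only if it is $\kappa$-stationary.

### 3.2 Convergence under rule S

For a schedule, define

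$$\omega:=\liminf_{k\to\infty}\sigma_k\,k^{-1/m}\in[0,\infty].$$

**Theorem 2** *Every run with rule S has the following properties.*

1. *If $\omega<\infty$, some accumulation point is $(2LD\omega)$-stationary. In particular, some accumulation point is stationary if $\omega=0$.*
2. *If $\sigma_k=o(k^{1/m})$, then for every $\epsilon>0$ the iterations in which $x^k$ has distance more than $\epsilon$ from the set of stationary points have density zero.*

*Proof* Fix $\eta>0$ and $K\in\mathbb N$. Suppose that $k\le K$ and $\sigma_k\delta_k\ge\eta$. Then $y^k$ is added to the discretization. We have $G_k(x^k,y^k)=\delta_k$ and $G_k(x^k,\cdot)\le0$ on $\dot Y_k$, so $y^k$ has distance at least $\eta/(L\sigma_K)$ from $\dot Y_k$. Comparing volumes gives

$$\#\{k\le K\mid\sigma_k\delta_k\ge\eta\}\le\big(1+2LD\sigma_K/\eta\big)^m. \tag{7}$$

If $\eta>2LD\omega$, the right-hand side is at most $cK$ for some $c<1$ and infinitely many $K$. Hence $\liminf\sigma_k\delta_k\le2LD\omega$. The first statement follows from Theorem 1 and the compactness of $X$.

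For the second statement, Theorem 1 and compactness provide an $\eta>0$ such that all but finitely many of the iterations in question satisfy $\sigma_k\delta_k\ge\eta$. By (7), they have density zero. □

The schedule can also be controlled by feedback, in the spirit of the precision adjustment of Polak et al. (2003).

**Corollary 1** *Let $(s^{(l)},t^{(l)})$ be any schedule and let $0<\eta_l\to0$. Use rule S, and keep the $l$th pair of parameters until an iterate satisfies $|s^{(l)}|\delta_k\le\eta_l$. This happens after at most $1+(1+2LD|s^{(l)}|/\eta_l)^m$ iterations with that pair. Every accumulation point of the iterates at which the parameters are updated is stationary.*

*Proof* The packing argument for (7) applies to each phase, and Theorem 1 applies to the last iterates of the phases. □

## 4 Examples of convergence to non-stationary coverings

Both examples are instances of the model problem. We write $x^k=q(z^k)-h^k\mathbf 1$. The following notion takes the warm start into account.

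**Definition 2** A run on the model problem is a *descent run* if, for every $k$, the point $z^k$ lies in the connected component of $\{z\mid\Phi_k(z)\le\Phi_k(z^{k-1})\}$ that contains $z^{k-1}$.

This describes a solver that first changes all squared radii by a common amount to reach the boundary of the discretized constraints. It then moves continuously through points satisfying these constraints, without exceeding the cost reached.

### 4.1 The effect of the unsmoothed lower level problem

Let $m=1$ and

$$Y=[-\tfrac12,\tfrac12],\qquad c_1=-\tfrac12,\quad c_2=\tfrac12,\qquad X=[0,1]^2,\qquad w=(\tfrac25,\tfrac35).$$

The covering constraint is $\sqrt{x_1}+\sqrt{x_2}\ge1$. The problem is therefore convex, and its only local minimizer is $q(\frac1{10})$. Put $\ell_k(u):=\sigma_k^{-1}\ln\cosh(\sigma_ku)$.

**Theorem 3** *Let $\frac1{10}<b<\frac12$, and let $\frac1{10}$ and $b$ be neighbouring points of $\dot Y_0$. Consider any schedule with*

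$$\frac{\ln2}{\sigma_0}<\Big(\frac12-b\Big)^2,\qquad\ell_0(y-y')>|y^2-y'^2|\quad\text{for all distinct }y,y'\in\dot Y_0. \tag{8}$$

*Then rule U has exactly one descent run starting at the optimum $x^{-1}=q(\frac1{10})$. It consists of strict local minimizers and converges to the non-stationary covering $q(b)$.*

Condition (8) holds for every given $\dot Y_0$ once $\sigma_0$ is large enough. For $\dot Y_0=\{\frac1{10},\frac15\}$, it holds with the value $s_0=-10$ used by Krieg et al. (2022).

*Proof* The function $\ell_k$ is even and convex with $\ell_k(0)=0$, hence superadditive on $\mathbb R_+$. It is nondecreasing in $k$ and converges uniformly to $|\cdot|$. With $\gamma_k=0$ for the double and $\gamma_k=\varepsilon_k$ for the shifted smoothing, we have

$$F(z)=z^2-\tfrac z5+\tfrac14,\qquad B_y(z)=y^2-\tfrac z5+\tfrac14-\gamma_k-\ell_k(y-z).$$

We show by induction that $\frac1{10}=z^{-1}<z^0<\dots<z^{k-1}<b$, that $\dot Y_k=\dot Y_0\cup\{z^0,\dots,z^{k-1}\}$, and that $a:=z^{k-1}$ satisfies

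$$\ell_k(b-a)>b^2-a^2. \tag{9}$$

For $k=0$, this is contained in (8).

1. *Only $a$ and $b$ matter on $[a,b]$.* Let $z\in[a,b]$. Superadditivity and (8) give $B_y(z)<B_b(z)$ for $y\in\dot Y_0$ with $y>b$. Likewise, $B_y(z)<B_{1/10}(z)$ for $y\in\dot Y_0$ with $y<\frac1{10}$. The map $y\mapsto B_y(z)$ is strictly increasing on $[\frac1{10},z]$. Hence $\Phi_k=\max\{B_a,B_b\}$ on $[a,b]$, and no other index attains the maximum.

2. *The level set is trapped.* By (9), $\Phi_k=B_a$ near $a$. Moreover, $B_a'\le-\frac15$ on $[a,b]$, so $\Phi_k>\Phi_k(a)$ immediately to the left of $a$. Also,

$$B_b(b)=F(b)-\gamma_k>F(a)-\gamma_k=\Phi_k(a).$$

   The component in Definition 2 is therefore contained in $[a,b)$.

3. *The bounds in $X$ are inactive.* Let $x$ satisfy the discretized constraints, with $z$ in this component. The constraints at $a$ and $b$ give $x_1\ge q_1(a)-\varepsilon_k>0$ and $x_2\ge q_2(b)-\varepsilon_k>0$. Since $w>0$, a Fritz John point of this kind must have an active discretized constraint. Whenever there is one,

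$$h=F(z)-\Phi_k(z)\ge F(z)-F(a)+\gamma_k\ge0, \tag{10}$$

   so $x_i\le q_i(z)<1$. The Fritz John condition thus says that $0$ lies in the convex hull of the derivatives $B_y'(z)$ of the active indices.

4. *There is exactly one Fritz John point.* The difference $B_b-B_a$ is strictly increasing, negative at $a$ and positive at $b$. Its zero $\zeta\in(a,b)$ satisfies

$$\ell_k(b-\zeta)=b^2-a^2+\ell_k(\zeta-a). \tag{11}$$

   Convexity gives $\ell_k(u)\le u\tanh(\sigma_ku)$, so $\tanh(\sigma_k(b-\zeta))>a+b>\frac15$. This means $B_b'(\zeta)>0$. Hence $\zeta$ is a strict local minimizer of $\Phi_k$, and it lies in the component.

   On $[a,\zeta)$ we have $\Phi_k'<0$. A critical point of the concave function $B_b$ has value at least $B_b(b)>\Phi_k(a)$, so it lies outside the component. Thus $z^k=\zeta$ is the only possibility.

5. *The next index.* By (10), $h^k>0$, so rule U adds the point $z^k$. By (11), $\ell_{k+1}(b-z^k)>b^2-a^2>b^2-(z^k)^2$. This completes the induction.

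Let $\bar z$ be the limit of the increasing sequence $z^k$. Passing to the limit in (11) gives $b-\bar z=b^2-\bar z^2$. Since $b+\bar z<1$, we get $\bar z=b$. Finally, $h^k=F(z^k)-B_{z^{k-1}}(z^k)\to0$. So $x^k\to q(b)$, which is not stationary by (4). □

The initial discretization contains the active index of the optimum, and yet the cost $F(z^k)$ of the associated coverings rises in every iteration. The proof also covers parameters chosen by feedback, provided that they form a schedule.

### 4.2 The effect of fast schedules

**Theorem 4** *Let $m\ge1$ and consider any schedule with $\omega>0$. There are an instance of the model problem in $\mathbb R^m$ and a run with rule S such that the following hold.*

1. *All iterates are strict local minimizers, and no accumulation point is stationary.*
2. *If $\omega=\infty$, the run converges.*
3. *If $m\ge2$, it is a descent run.*

Up to a dilation, the instance is the following. The $c_i$ are the vertices of a regular simplex with centre $0$ and inradius $2$, so that $\|c_i\|=2m$. The set $Y$ is the unit ball, $w_i=1/N$ and $X=[0,(2m+2)^2]^N$. Then $F(z)=\|z\|^2+4m^2$, and we can take $L=4m+2$.

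We have $q_i(z)-q_i(y)=2(y-z)^T\big(c_i-\frac{y+z}2\big)$ and $\max_iu^Tc_i\ge2\|u\|$ for all $u$. Hence, for $y,z\in Y$,

$$2\|y-z\|\le\max_i\big(q_i(z)-q_i(y)\big)=-g(q(z),y)\le L\|y-z\|. \tag{12}$$

Put $R:=12L$, and write $\mathcal B(a,r)$ for closed balls. The next lemma says that a gap in a well-spaced discretization traps a local minimizer if it is large compared with $1/\sigma_k$. It is proved in Appendix A.

**Lemma 1** *There are constants $C\ge2$ and $\Gamma_0$, depending only on $m$, with the following property. Let $\sigma_k\rho\ge\Gamma_0$ and $a\in Y$, and suppose that*

1. *distinct points of $\dot Y_k$ have distance at least $\rho/(4L)$,*
2. *$\mathcal B(a,C\rho)\subset Y$, and every point of this ball is within $R\rho$ of $\dot Y_k$,*
3. *$\operatorname{dist}(a,\dot Y_k)\ge\rho$.*

*Then $\mathrm{SIP}_k$ has a strict local minimizer $x=q(z)-h\mathbf 1$ with*

$$q(a)-C\rho\mathbf 1\le x\le q(a)-\tfrac\rho2\mathbf 1,\qquad\|z-a\|\le C\rho .$$

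*At this minimizer, rule S adds a point $y$ with $\operatorname{dist}(y,\dot Y_k)\ge\rho/(4L)$ and $\|y-z\|\le\varepsilon_k/2\le\rho$.*

*Proof of Theorem 4* The run refines a neighbourhood of a non-stationary point in stages. We show that $\sigma_k$ is always large enough for the remaining gaps to be traps.

**1. Constants.** Put

$$\lambda:=\frac1{16L^2R},\qquad\gamma:=\frac{\lambda}{4(2C+6)},\qquad\Gamma:=\max\Big\{\Gamma_0,\frac{(L+1)\ln N}{\lambda}\Big\},\qquad\rho_j:=\frac{\gamma}{4C}R^{-j}.$$

Fix $z^*$ with $\|z^*\|=\gamma$. Let $\dot Y_0$ be a maximal $\rho_0$-separated subset of $Y$, and put $\Gamma_1:=\Gamma R|\dot Y_0|^{1/m}$. Since $\omega>0$, after a dilation we may assume that

$$\omega_0:=\inf_{k\ge0}\sigma_k(k+1)^{-1/m}\ge4\Gamma_1/\gamma .$$

If stage $j\ge1$ starts with iteration $k_j$, let $\omega_j:=\inf_{k\ge k_j}\sigma_k(k+1)^{-1/m}$. For $j\ge0$, define

$$r_j:=\Gamma_1/\omega_j+C\rho_j,\qquad\mathcal B_j:=\mathcal B(z^*,r_j).$$

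The $\omega_j$ are nondecreasing, so $r_{j-1}-r_j\ge C\rho_j$. Furthermore, $r_0\le\gamma/2$.

**2. The stages.** At the start of stage $j\ge1$, we require that the discretization is $3\rho_j$-separated and has a point within $\rho_{j-1}=R\rho_j$ of every point of $\mathcal B_{j-1}$. This holds for $j=1$.

In iteration $k$ of stage $j$, call $a\in\mathcal B_j$ a *candidate* if $\operatorname{dist}(a,\dot Y_k)\ge\rho_j$. Choose a candidate of minimal norm, and let $x^k$ be the minimizer given by Lemma 1 with $\rho=\rho_j$. The stage ends when no candidate is left.

The three numbered hypotheses of the lemma hold throughout the stage, since the lemma preserves the separation $\rho_j/(4L)$. It remains to check the size of $\sigma_k$. Comparing volumes gives

$$(k+1)|\dot Y_0|\ge|\dot Y_k|\ge\big(r_{j-1}/(R\rho_j)\big)^m .$$

Therefore

$$\sigma_k\rho_j\ge\omega_j(k+1)^{1/m}\rho_j\ge\frac{\omega_jr_{j-1}}{R|\dot Y_0|^{1/m}}\ge\Gamma. \tag{13}$$

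By separation, the stage is finite. At its end the requirements for stage $j+1$ hold, because $\rho_j/(4L)=3\rho_{j+1}$.

The open balls of radius $\rho_j$ around the points of $\dot Y_{k_j}$ are disjoint. Consequently,

$$\text{every closed segment of length at least }2\rho_j\text{ contains a point at distance at least }\rho_j\text{ from }\dot Y_{k_j}. \tag{14}$$

In particular, no stage is empty.

**3. Accumulation points.** In stage $j$, the iterates are within $C\rho_j$ of $q(\mathcal B_j)$ in the maximum norm. Every accumulation point is thus of the form $q(z)$ with $z\in\bigcap_j\mathcal B_j$. As $\gamma/2\le\|z\|\le3\gamma/2$ and $\bar c=0$, it is not stationary by (4). If $\omega=\infty$, then $r_j\to0$ and $x^k\to q(z^*)$. This proves the first two statements.

**4. Successive candidates.** Let iteration $k$ belong to stage $j$, and write $\rho=\rho_j$. Let $a$ and $a'$ be the candidates chosen in iterations $k$ and $k+1$. We claim that

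$$\|a'\|\le\|a\|+(C+5)\rho. \tag{15}$$

Within a stage, the norms of the chosen candidates are nondecreasing. Hence all points added so far in stage $j$ have norm at most $\|a\|+(C+1)\rho$.

Suppose that (15) fails. Then $[a,a']\subset\mathcal B_j$ contains a segment of length at least $2\rho$ on which the norm lies between $\|a\|+(C+2)\rho$ and $\|a\|+(C+4)\rho$. By (14), this segment contains a point at distance at least $\rho$ from $\dot Y_{k+1}$. So stage $j$ has not ended, and it has a candidate of smaller norm than $a'$. This is a contradiction.

**5. The descent property.** Let $m\ge2$ and take $x^{-1}:=x^0$. In the situation of step 4, write $z=z^k$, $y=y^k$, $\varepsilon=\varepsilon_k$, $\Phi=\Phi_{k+1}$ and $r=\lambda\rho$. By (13), $(L+1)\varepsilon\le r$. From (12) and $\|y-z\|\le\varepsilon/2$ we obtain

$$\Phi(z)\ge F(z)-L\varepsilon,\qquad\Phi(\zeta)\le F(\zeta)-2\operatorname{dist}(\zeta,\dot Y_{k+1})+\varepsilon\quad(\zeta\in Y). \tag{16}$$

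We join $z$ to $z^{k+1}$ by three paths on which $\Phi\le\Phi(z)$.

*First path.* Distinct points of $\dot Y_{k+1}$ have distance at least $\rho/(4L)=4LRr$. By (12), $\Phi=B_y$ on $\mathcal B(y,r)$. This function is concave, so it is nonincreasing along some ray from $z$. Follow the ray to the boundary of the ball.

*Second path.* Continue along the straight segment to $a'$. Whenever it meets one of the disjoint balls $\mathcal B(y',r)$ with $y'\in\dot Y_{k+1}$, go around that ball on its boundary. The boundary is connected because $m\ge2$.

By (15) and Lemma 1, every point $\zeta$ of this path satisfies $\|\zeta\|\le\|z\|+(2C+6)\rho\le2\gamma$. Hence

$$F(\zeta)\le F(z)+4\gamma(2C+6)\rho=F(z)+r .$$

Now (16) gives $\Phi(\zeta)\le F(z)-r+\varepsilon\le\Phi(z)$.

*Third path.* Let $\rho'\ge\rho/R\ge4r$ be the scale of iteration $k+1$. Consider the segment from $q(a')-\frac{\rho'}2\mathbf 1$ to $x^{k+1}$. Its points dominate $x^{k+1}$ componentwise, so they satisfy the constraints of $\mathrm{SIP}_{k+1}$. Their cost is at most $F(a')-\rho'/2\le F(z)-r\le\Phi(z)$. Their $z$-coordinates therefore form a path from $a'$ to $z^{k+1}$ on which $\Phi\le\Phi(z)$. □

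We can now answer the question posed in the introduction.

**Corollary 2** *Fix $m\ge1$ and consider the instances with $Y\subset\mathbb R^m$ that satisfy Assumption 1. No schedule is safe for rule U. A schedule is safe for rule S if and only if*

$$\liminf_{k\to\infty}|s_k|\,k^{-1/m}=0 .$$

*Both statements remain true if only runs of local minimizers are considered.*

*Proof* For rule U, dilate the instance of Theorem 3 until (8) holds, and place the segment $Y$ in $\mathbb R^m$. For rule S, combine Theorems 2 and 4. □

## 5 Conclusion

When the subproblems of a covering problem are solved locally, smoothing also determines which coverings can occur as limits. The quantity that controls this is $|s_k|\delta_k$, and convergence of the smoothing and discretization errors to zero is not enough. In particular, the common radius of attraction in the theorems of Krieg et al. (2022) cannot be dropped, even if one asks only for stationarity.

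Under Assumption 1, two changes restore a guarantee. New points should maximize the smoothed constraint function, and $|s_k|$ should either grow more slowly than $k^{1/m}$ or follow the feedback rule of Corollary 1. The parameter $t_k$ may grow at any speed.

The threshold is a worst case over instances and over the local solutions returned. It does not exclude that a particular solver tolerates faster schedules under rule S, and for $m=1$ we have not determined the threshold for descent runs. The guarantee concerns stationarity and not local optimality.

## A Traps in the discretized problem: missing proof

*Proof of Lemma 1* Write $\sigma=\sigma_k$, $\varepsilon=\ln N/\sigma$ and $G=G_k$. Put

$$C_1:=L(LR+R+2)+1,\quad C:=C_1+1,\quad J:=(1+8LC)^m,\quad\Gamma_0:=(4J+5)\ln(2N),$$

and let $\Delta:=\rho/(4J+4)$. Then $\sigma\Delta>\ln(2N)$ and $\varepsilon<\Delta<\rho/4$.

**1. A priori bounds.** Let $x\le q(a)$ satisfy the discretized constraints. Then $g(x,\cdot)\le\varepsilon<\rho$ on $\dot Y_k$.

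Fix $i$, and put $v:=c_i/\|c_i\|$ and $\tau:=(LR+2)\rho$. The point $a+\tau v$ lies in $\mathcal B(a,C\rho)\subset Y$. For $j\ne i$ we have $v^Tc_j=-2$, so

$$q_j(a+\tau v)-q_j(a)=2\tau\,v^T\big(a+\tfrac\tau2v-c_j\big)\ge2\tau .$$

Choose $y\in\dot Y_k$ within $R\rho$ of $a+\tau v$. Then $q_j(y)-x_j\ge2\tau-LR\rho>\rho$ for all $j\ne i$. Hence $q_i(y)-x_i<\rho$, and

$$x_i\ge q_i(a)-L(\tau+R\rho)-\rho=q_i(a)-C_1\rho. \tag{17}$$

Since $C\rho\le1$, it follows that $x\in\operatorname{int}X$.

The numbers $q_i(a)-x_i\in[0,C_1\rho]$ differ by a common constant from the numbers $2(z-a)^Tc_i$. The latter have mean zero and maximum at least $4\|z-a\|$. Thus $\|z-a\|\le C\rho$.

Let $S:=\dot Y_k\cap\mathcal B(a,C\rho)$. By separation, $|S|\le J$. For $y\in\dot Y_k\setminus S$, (12) and (17) give $g(x,y)\le-2C\rho+C_1\rho<-\rho$. So only indices in $S$ can be active at $x$.

**2. Auxiliary upper bounds.** For each $i$, choose

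$$u_i\in[q_i(a)-\rho,\ q_i(a)-\rho/2]\quad\text{with}\quad|u_i-q_i(y)|\ge\Delta\quad\text{for all }y\in S.$$

This is possible because the excluded values have measure at most $2J\Delta<\rho/2$. By (12) and the third hypothesis, $g(u,\cdot)\le-\rho$ on $\dot Y_k$, so $u$ is feasible for $\mathrm{SIP}_k$. Let $x$ minimize $f$ over the feasible points $x\le u$.

**3. The upper bounds are inactive.** Suppose that $I:=\{i\mid x_i=u_i\}$ is nonempty. At an active index $y\in S$, formula (5) gives $\nabla_xG(x,y)=-\pi$ with the probability vector

$$\pi_i=\theta^{-1}\exp\big(\sigma(x_i-q_i(y))\big).$$

From $\pi_i\le1$ we get $x_i-q_i(y)\le\varepsilon<\Delta$. For $i\in I$, the choice of $u_i$ then forces $x_i-q_i(y)\le-\Delta$, and hence $\pi_i<1/(2N)$.

Let $\mathbf 1_I$ be the indicator vector of $I$, and put $d:=-\mathbf 1_I+\frac{|I|}{2N}\mathbf 1$. Then $d_i<0$ for $i\in I$, and

$$\nabla f^Td=-\frac{|I|}{2N}<0,\qquad\nabla_xG(x,y)^Td=\sum_{i\in I}\pi_i-\frac{|I|}{2N}<0$$

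for every active $y$. A small step along $d$ contradicts the minimality of $x$. Therefore $x<u$ componentwise, and $x$ is a local minimizer of $\mathrm{SIP}_k$. It is strict by Sect. 2.3, and it satisfies the asserted bounds by steps 1 and 2.

**4. The new index.** Let $y$ maximize $G(x,\cdot)$ on $Y$. Since $g(x,a)\ge\rho/2$, we have $G(x,y)\ge\rho/2-\varepsilon>\rho/4$. So $y$ is added, and the Lipschitz bound gives $\operatorname{dist}(y,\dot Y_k)\ge\rho/(4L)$.

The values of $G-g$ lie in an interval of length $\varepsilon$, so $g(x,y)\ge g(x,z)-\varepsilon=h-\varepsilon$. On the other hand, (12) gives $g(x,y)\le h-2\|y-z\|$. Hence $\|y-z\|\le\varepsilon/2$. □
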